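# FINDING GENERALIZED WALRAS–WALD EQUILIBRIUM ONE MARKET AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Walras–Wald Equilibrium (GE) solves a variational inequality whose operator is nonlinear, strongly monotone with modulus $\gamma$, and in general not a gradient. We divide the goods and factors into $N$ markets and count evaluations of the operator in one market. Let $\bar L$ be the root mean square of the Lipschitz constants of the individual markets, which are assumed known. It can be $\sqrt N$ times smaller than the Lipschitz constant of the whole economy. We give a randomized pricing mechanism that finds the GE with relative mean-square accuracy $\varepsilon$ in $N^{1+o(1)}(\bar L/\gamma)\ln(1/\varepsilon)$ evaluations. When the markets have large dimension, this is optimal up to the factor $N^{o(1)}$, and deterministic methods need order $N^{3/2}(\bar L/\gamma)\ln(1/\varepsilon)$ evaluations. If the price and factor functions are continuously differentiable and their Jacobians satisfy a sector condition with angle $\theta<\pi/2$, their Lipschitz constants can be replaced by the mean own slope of the markets. Up to logarithms, this slope enters the bound with exponent $\pi/(2\pi-2\theta)$.

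*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C60, 91B50.

*Key words and phrases.* Generalized equilibrium, variational inequality, coordinate method, random sampling, complexity.

## 1. Introduction

Walras pictured an economy reaching equilibrium through the adjustment of one market after another. The methods with proven complexity for the Generalized Walras–Wald Equilibrium of Zuchovitsky, Polyak and Primak [25] move all markets together.

R. Polyak [19] reduced the GE to a variational inequality with a $\gamma$-strongly monotone, $L$-Lipschitz pseudo-gradient. His projected method takes $O((L/\gamma)^2\ln(1/\varepsilon))$ steps. The extragradient method [11], applied to the GE in [20], takes $O((L/\gamma)\ln(1/\varepsilon))$ steps. Two aims of [19] were to identify the parameters that govern the complexity and to keep the method readable as a pricing mechanism.

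The constant $L$ measures the response of the whole economy. Technological coefficients have one sign, as do the cross effects between substitutes, so their contributions to $L$ add up. An $N\times N$ matrix with entries in $[1,2]$ has norm of order $N$, while each row has norm of order $\sqrt N$. One may therefore hope that a market adjusted on its own can take a much longer step.

For minimization this hope is realized by random coordinate descent [17, 14, 2], whose analysis rests on the objective function. Related gains are known for saddle-point problems with an explicit bilinear coupling [18, 6]. A general monotone operator has neither structure.

Let $L_i$ be the Lipschitz constant of the component of the operator belonging to market $i$, and let $\bar L^2=N^{-1}\sum_iL_i^2$. In the worst case $L=\sqrt N\bar L$, and the extragradient method makes order

$$N^{3/2}(\bar L/\gamma)\ln(1/\varepsilon)\tag{1}$$

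single-market evaluations. Variance reduction [1], with one market as a sample, gives (1) again. Block methods for variational inequalities are studied in [12, 22]. We know of no earlier method that improves on (1) for this class.

We prove three results.

1. A randomized mechanism needs only $N^{1+o(1)}(\bar L/\gamma)\ln(1/\varepsilon)$ evaluations. It uses only strong monotonicity and known bounds $L_i$ (Theorem 1).
2. For markets of large dimension, $\bar L\ge2\gamma$ and small $\varepsilon$, this is optimal up to $N^{o(1)}$, while (1) is optimal for deterministic methods. Randomization is therefore necessary (Theorem 2).
3. Under a sector condition on the Jacobians of the price and factor functions, only their own slopes need to be bounded, and the method can be accelerated without a potential (Theorem 3).

The main tool is Lemma 3. In a suitably regularized economy, clearing a random fraction of the markets removes almost that fraction of the total disequilibrium, even after counting the disturbance to all other markets. Its proof combines the double counting of Clarkson and Gärtner–Welzl [8, 10] with a leave-one-out estimate of the kind used in learning theory [4].

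Section 2 states the problem. Section 3 proves the sampling lemma, and Section 4 builds the mechanism from it. Section 5 contains the lower bounds and Section 6 the accelerated method. We close with the limitations of the results.

## 2. The problem and the assumptions

The economy has $n$ goods and $m$ factors. Its data are a technological matrix $A$, prices $c(x)$ depending on the output $x\in\mathbf R^n_+$, and factor supplies $b(\lambda)$ depending on the factor prices $\lambda\in\mathbf R^m_+$. Put $y=(x,\lambda)$, $\Omega=\mathbf R^{n+m}_+$ and

$$g(y)=(c(x)-A^T\lambda,\ Ax-b(\lambda)).$$

By [19, Section 4], a point $y^*\in\Omega$ is a GE exactly when

$$(g(y^*),Y-y^*)\le0,\qquad\forall Y\in\Omega.\tag{2}$$

Partition the coordinates into $N$ groups, called *markets*, and write $y_i$, $g_i$ for the corresponding subvectors. In the basic case each good and each factor is a market. An *evaluation* computes one $g_i(y)$ at one point $y\in\Omega$. For two points of $\Omega$, we write $\Delta y$ for their difference and $\Delta g$ for the difference of the values of $g$, and similarly for other maps.

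**A.** There is $\gamma>0$ with $(\Delta c,\Delta x)\le-\gamma\|\Delta x\|^2$ and $(\Delta b,\Delta\lambda)\ge\gamma\|\Delta\lambda\|^2$. Since the terms containing $A$ cancel,

$$(\Delta g,\Delta y)\le-\gamma\|\Delta y\|^2.\tag{3}$$

**B.** Numbers $L_i>0$ are known such that

$$\|\Delta g_i\|\le L_i\|\Delta y\|,\qquad i=1,\dots,N.\tag{4}$$

Assumption A is the law of supply and demand. Assumption B bounds the sensitivity of the profit, or the excess demand, in a single market. Together they give $\bar L\ge\gamma$.

We impose no signs on $A$, $c$ or $b$. Indeed, a strongly decreasing $c$ cannot be nonnegative on the whole orthant. We use the standard fact that (2) has exactly one solution for every continuous operator satisfying (3); see the proof of [19, Theorem 1].

The projection onto an orthant is $[\,\cdot\,]_+$. For a random vector or number $X$, let $\|X\|_{\mathbf E}=(\mathbf E\|X\|^2)^{1/2}$. A point $\hat y$ has *accuracy* $\varepsilon\in(0,\frac12]$ if its distance to $y^*$ in this norm is at most $\varepsilon$ times the distance from the starting point to $y^*$.

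The letter $C$ denotes absolute constants. The symbol $\omega(N)$ denotes any quantity bounded by

$$\exp\Big(C\sqrt{\ln(N+2)\,\ln\ln(N+2)}\Big)=N^{o(1)}.$$

## 3. Clearing a random group of markets

Consider a map $\phi:\Omega\to\mathbf R^{n+m}$ such that

$$(\Delta\phi,\Delta y)\le0,\qquad\|\Delta\phi_i\|^2\le h_i\,(\Delta y-\Delta\phi,\Delta y)\quad\text{for all } i.\tag{5}$$

The main example is $\phi(y)=y^0+tg(y)$, with $h_i=t^2L_i^2$.

For nonnegative numbers, $a^2\le h(e^2+ae)$ implies $a\le(h+\sqrt h)e$. Summing (5) over $i$ therefore gives

$$\|\Delta\phi\|\le\Big(\sum h_i+\sqrt{\textstyle\sum h_i}\Big)\|\Delta y\|.\tag{6}$$

Market $i$ is *cleared* at $y$ if $y_i=[\phi_i(y)]_+$. For a set $S$ of markets, let $y(S)$ be the point that agrees with $y$ outside $S$ and clears every market in $S$. It exists and is unique, because $\phi(y)-y$ satisfies (3) with modulus $1$.

For $u\ge0$ and any $f$ of the same dimension, define $\psi(u,f)\ge0$ by

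$$\psi(u,f)^2=\|u-f\|^2-\|[f]_+-f\|^2=\max_{v\ge0}\big\{\|u-f\|^2-\|v-f\|^2\big\}.\tag{7}$$

We measure the disequilibrium of the markets in $S$ by

$$\rho_S(y)=\Big(\sum_{i\in S}\psi(y_i,\phi_i(y))^2\Big)^{1/2}.$$

We write $\rho_i$ for a single market and $\rho$ for all markets. The function $\rho^2/2$ is Fukushima's regularized gap function [9]. It vanishes exactly when all markets are cleared.

**Lemma 1.** *We have $\|u-[f]_+\|\le\psi(u,f)$ and $|\psi(u,f)-\psi(u,f')|\le\|f-f'\|$.*

*Proof.* The first claim is the projection inequality $\|u-f\|^2\ge\|u-[f]_+\|^2+\|[f]_+-f\|^2$. The gradient of $\psi^2$ in $f$ is $2([f]_+-u)$, whose norm is at most $2\psi$. Hence $(\psi^2+\delta)^{1/2}$ is $1$-Lipschitz in $f$ for every $\delta>0$. Let $\delta\to0$. □

**Lemma 2.** *Let (5) hold and let $y\in\Omega$. For every $S$,*

$$\|y(S)-y\|^2\le\sum_{i\in S}\psi\big(y_i,\phi_i(y(S))\big)^2\le\rho_S(y)^2.\tag{8}$$

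*If $i\notin S$, $S'=S\cup\{i\}$ and $h_i\le h\le1$, then*

$$\rho_i(y(S))\le(1+2\sqrt h)\,\psi\big(y_i,\phi_i(y(S'))\big).\tag{9}$$

*Proof.* Put $v=y(S)$. The first inequality in (8) follows from Lemma 1. Since $v_i=[\phi_i(v)]_+$ on $S$ and $v=y$ outside $S$, the middle sum in (8) equals

$$\|y\|^2-\|v\|^2+2(\phi(v),v-y).$$

By (5) this is at most

$$\|y\|^2-\|v\|^2+2(\phi(y),v-y)=\sum_{i\in S}\big(\|y_i-\phi_i(y)\|^2-\|v_i-\phi_i(y)\|^2\big),$$

which is at most $\rho_S(y)^2$ by (7).

For (9), take differences between $y(S')$ and $y(S)$. Each market $j\in S$ is cleared at both points. The projection is firmly nonexpansive, so $(\Delta y_j-\Delta\phi_j,\Delta y_j)\le0$. Outside $S'$ we have $\Delta y_j=0$. Thus (5) gives

$$\|\Delta\phi_i\|^2\le h\,(\Delta y_i-\Delta\phi_i,\Delta y_i),\qquad\text{hence}\qquad\|\Delta\phi_i\|\le2\sqrt h\,\|\Delta y_i\|.\tag{10}$$

Put $\psi'=\psi(y_i,\phi_i(y(S')))$. Since $y(S)_i=y_i$, Lemma 1 gives both $\|\Delta y_i\|\le\psi'$ and $\rho_i(y(S))\le\psi'+\|\Delta\phi_i\|$. This proves (9). □

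By (10), a market has little effect on its own target $\phi_i$, even after any number of other markets have reacted to it.

**Lemma 3.** *Let (5) hold with all $h_i\le h\le1$. Let $I$ be a set of markets, and let $S$ be a uniformly random subset of $I$ of size $j<|I|$. Then, for every $y\in\Omega$,*

$$\mathbf E\,\rho_I(y(S))^2\le(1+2\sqrt h)^2\Big(1-\frac j{|I|}\Big)\rho_I(y)^2.\tag{11}$$

*Proof.* Only markets outside $S$ contribute to $\rho_I(y(S))$. The pairs $(S,i)$ with $i\in I\setminus S$ correspond bijectively to the pairs $(S',i)$ with $S'\subset I$, $|S'|=j+1$ and $i\in S'$. By (9) and then (8),

$$\sum_S\rho_I(y(S))^2\le(1+2\sqrt h)^2\sum_{S'}\sum_{i\in S'}\psi\big(y_i,\phi_i(y(S'))\big)^2\le(1+2\sqrt h)^2\sum_{S'}\rho_{S'}(y)^2.$$

The last sum equals $\binom{|I|-1}{j}\rho_I(y)^2$. Divide by $\binom{|I|}{j}$. □

## 4. The nested pricing mechanism for finding GE

The bound (11) is useful only if the sampled fraction exceeds a multiple of $\sqrt h$. We therefore descend from the whole economy to a single market in several stages.

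Suppose first that there are $M=k^d$ markets, with integers $k\ge2$ and $d\ge1$, and that all $h_i\le h=(16k)^{-2}$. Put

$$\delta_0=\frac1{8kM},\qquad R=\lceil4k\ln(8kM)\rceil.$$

For a set $I$ whose size is a power of $k$, the following procedure modifies the current point $y$.

**Procedure Clear$(I)$.** Repeat $R$ times:

- If $I=\{i\}$, replace $y_i$ by $[\phi_i(y)]_+$.
- Otherwise, draw a fresh uniformly random subset $S\subset I$ of size $|I|/k$ and run Clear$(S)$.

On all $M$ markets the procedure makes $R^{d+1}$ evaluations of components of $\phi$.

**Lemma 4.** *Under these assumptions, if Clear$(I)$ starts at $y\in\Omega$ and ends at $y'$, then $\|\rho_I(y')\|_{\mathbf E}\le\delta_0\rho_I(y)$.*

*Proof.* We use induction on $|I|$. Since $(1-\frac1{4k})^R\le\delta_0$, it suffices to show that one repetition, leading from any $y$ to $\hat y$, satisfies

$$\|\rho_I(\hat y)\|_{\mathbf E}\le\Big(1-\frac1{4k}\Big)\rho_I(y).\tag{12}$$

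Let $I=\{i\}$. Only market $i$ moves, so (10) holds for the pair $\hat y,y$. Also $\psi(\hat y_i,\phi_i(y))=0$. Lemma 1 gives

$$\rho_i(\hat y)\le\|\Delta\phi_i\|\le2\sqrt h\,\rho_i(y)=\rho_i(y)/(8k).$$

Now let $|I|>1$. The points $\hat y$ and $y$ agree outside $S$, so $\hat y(S)=y(S)$. By (8), $\|\hat y-y(S)\|\le\rho_S(\hat y)$. By (6), the Lipschitz constant of $\phi$ is at most $M-1$. Applying Lemma 1 to the markets in $I\setminus S$, we obtain

$$\rho_I(\hat y)\le\rho_S(\hat y)+\rho_I(y(S))+\|\phi(\hat y)-\phi(y(S))\|\le\rho_I(y(S))+M\rho_S(\hat y).$$

Lemma 3 bounds the first term. The induction hypothesis, applied conditionally on $S$, bounds the second. Hence

$$\|\rho_I(\hat y)\|_{\mathbf E}\le\Big[\Big(1+\frac1{8k}\Big)\Big(1-\frac1k\Big)^{1/2}+\frac1{8k}\Big]\rho_I(y),$$

which implies (12). □

To remove the restrictions on the $h_i$, we divide each market into equal lots.

**Lemma 5.** *Let (5) hold with known $h_i$ satisfying $\sum h_i\le N$, and let $\bar y$ be the point clearing all markets. Given $y\in\Omega$ and $0<\delta\le\frac12$, one can compute a random point $\hat y\in\Omega$ with*

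$$\|\hat y-\bar y\|_{\mathbf E}\le\|\rho(\hat y)\|_{\mathbf E}\le\delta\|y-\bar y\|,\tag{13}$$

*using at most $N\omega(N)\ln(1/\delta)$ evaluations of components of $\phi$.*

*Proof.* The first inequality in (13) holds pointwise by (8).

By (6), $\phi$ is $2N$-Lipschitz. Compute $y'=[\phi(y)]_+$. Then $\|y'-\bar y\|\le2N\|y-\bar y\|$, and Lemma 1 gives

$$\rho(y')\le\|\phi(y')-\phi(y)\|\le6N^2\|y-\bar y\|.\tag{14}$$

Let $k=\big\lceil\exp\sqrt{\ln(N+2)\ln\ln(N+2)}\,\big\rceil$. Choose positive integers $M_i\ge256k^2h_i$ whose sum is a power $M=k^d$ with $d\ge1$ and $M\le257k^3N$. To do so, round up and then enlarge one of them.

Give market $i$ the lots $u_{i1},\dots,u_{iM_i}\ge0$, each of the dimension of $y_i$, and define

$$(Bu)_i=M_i^{-1/2}\sum_lu_{il},\qquad\tilde\phi(u)=B^T\phi(Bu).$$

Then $BB^T$ is the identity, and $\tilde\phi_{il}(u)=M_i^{-1/2}\phi_i(Bu)$ costs one evaluation. With the lots as markets, $\tilde\phi$ satisfies (5) with constants $h_i/M_i\le(16k)^{-2}$.

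Let $\tilde\rho$ be the disequilibrium for $\tilde\phi$. The function $\psi^2$ is jointly homogeneous of degree two and convex in its first argument. Hence

$$\rho(Bu)\le\tilde\rho(u),\qquad\tilde\rho(B^Ty')=\rho(y').$$

Start at $u=B^Ty'$, run Clear on all lots $\lceil\ln(6N^2/\delta)\rceil$ times, and return $\hat y=Bu$. Lemma 4 and (14) give (13).

One run costs $R^{d+1}\le kM(5\ln(8kM))^{d+1}$ evaluations. Since $d\le12+\ln N/\ln k$, this is $N\omega(N)$. □

We can now describe the mechanism. Take $y^0\in\Omega$ and $t=1/\bar L$. Given $y^s$, put

$$\phi(y)=y^s+tg(y).$$

This map satisfies (5) with $h_i=L_i^2/\bar L^2$, and $\sum h_i=N$. Apply Lemma 5 from the point $y^s$ with $\delta=1/4$, call the result $\hat y^s$, and set

$$y^{s+1}=[y^s+tg(\hat y^s)]_+.\tag{15}$$

One step can be read as a trading day that opens with the plan $y^s$. During the day the lots are called one at a time. A called lot replaces its tentative quote $M_i^{1/2}u_{il}$ by $[y^s_i+tg_i(y)]_+$, and $y_i$ is the average quote in market $i$. Thus a profitable good is quoted above its opening output, and a scarce factor above its opening price. The order of the calls is drawn in advance, and formula (15) closes the day.

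The closing step is an extragradient step with an inexact predictor, analyzed as in [21, 16].

**Theorem 1.** *Let $g$ be any operator on $\Omega$ satisfying (3) and (4). Each step of the mechanism costs at most $N\omega(N)$ evaluations, and*

$$\mathbf E\|y^{s+1}-y^*\|^2\le\Big(1-\frac{\gamma}{2\bar L}\Big)\mathbf E\|y^s-y^*\|^2.\tag{16}$$

*Hence accuracy $\varepsilon$ is reached in at most*

$$N\omega(N)\,\frac{\bar L}{\gamma}\,\ln\frac1\varepsilon\tag{17}$$

*evaluations. If (3) holds only with $\gamma=0$, then for every $D>0$ the average $\tilde y$ of $\hat y^0,\dots,\hat y^{s-1}$ satisfies*

$$\mathbf E\max\{(g(Y),Y-\tilde y):Y\in\Omega,\ \|Y-y^0\|\le D\}\le\frac{\bar LD^2}{2s}.\tag{18}$$

*Proof.* The cost follows from Lemma 5. Condition on $y^s$, and write $\hat y=\hat y^s$ and $f=\phi(\hat y)$. By (13), $\|y^s-\hat y\|_{\mathbf E}\ge\frac34\|y^s-\bar y\|$, so

$$\mathbf E\rho(\hat y)^2\le\tfrac19\,\mathbf E\|y^s-\hat y\|^2.\tag{19}$$

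For every $Y\in\Omega$, the projection inequality and (7) give

$$\begin{aligned}\|y^{s+1}-Y\|^2&\le\|f-Y\|^2-\|f-[f]_+\|^2\\&=\|f-Y\|^2-\|f-\hat y\|^2+\rho(\hat y)^2\\&=\|y^s-Y\|^2+2t(g(\hat y),\hat y-Y)-\|y^s-\hat y\|^2+\rho(\hat y)^2.\end{aligned}\tag{20}$$

Take $Y=y^*$. By (2), (3) and (19),

$$\mathbf E\|y^{s+1}-y^*\|^2\le\|y^s-y^*\|^2-\mathbf E\big[2t\gamma\|\hat y-y^*\|^2+\tfrac89\|y^s-\hat y\|^2\big].$$

For $a,e>0$ we have $a\|u\|^2+e\|v\|^2\ge\frac{ae}{a+e}\|u+v\|^2$. Since $t\gamma\le1$, the bracket is at least $\frac12t\gamma\|y^s-y^*\|^2$. This proves (16) and (17).

For (18), use $(g(\hat y),\hat y-Y)\le(g(Y),\hat y-Y)$ in (20), sum over the steps, and maximize over $Y$. The last two terms of (20) do not depend on $Y$, and their sum has nonpositive expectation by (19). □

Suppose each good and each factor is a market, $m\le n$, and one evaluation takes $O(n)$ operations. This matches the $O(n^2)$ operations per full step assumed in [19]. The mechanism then takes

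$$n^{2+o(1)}(\bar L/\gamma)\ln(1/\varepsilon)$$

operations. The bound (18) also covers the classical Walras–Wald model with monotone Lipschitz prices, where $b$ is constant.

## 5. Lower bounds and the need for randomization

In this section a method learns about $g$ only through evaluations. Its other computations are unrestricted. Every operator satisfying (3) is the pseudo-gradient of an economy with $m=0$, so we work directly with operators. The constructions adapt the hidden chains used by Woodworth and Srebro [23] for finite-sum minimization.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $\kappa=\bar L/\gamma\ge2$ and $\varepsilon\le10^{-3}$. Let all markets have the same dimension, sufficiently large in terms of $N,\kappa,\varepsilon$. Suppose a method makes at most $T$ evaluations and reaches accuracy $\varepsilon$ from every starting point, for every $g$ satisfying (3) and (4) with all $L_i=\bar L$. Then*

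$$T\ge c_0N\kappa\ln(1/\varepsilon).$$

*If the method is deterministic, then*

$$T\ge c_0N^{3/2}\kappa\ln(1/\varepsilon).$$

*Proof.* Normalize $\gamma=1$. We may assume $T\le N^{3/2}\kappa\ln(1/\varepsilon)$, so the dimension may be taken large in terms of $T$. Write $u=y-y^0$ and $g(y)=-G(u)$. In both constructions $G$ has a zero $u^*$ whose norm is fixed in advance. Choose $y^0$ with all coordinates larger than this norm. Then $y^*=y^0+u^*$.

*Deterministic methods.* Put

$$N_1=\lfloor N/2\rfloor,\quad N_2=N-N_1,\quad s=\lfloor T/N_1\rfloor+1,\quad\Lambda=\tfrac12(\kappa-1)\sqrt{N_2}.$$

Define $q\in(0,1)$ by $\Lambda(q^{-1}-q)=1$. Let $Q$ be the $2s\times2s$ matrix with $Q_{j,j+1}=1$, $Q_{j+1,j}=-1$, $Q_{2s,2s}=q$ and all other entries zero. Then $\|Q\|\le2$ and $Q+Q^T$ is positive semidefinite.

Let $V$ have columns $v_1,\dots,v_{2s}$. Each column will be supported on $N_2$ markets, with a piece of norm $N_2^{-1/2}$ in each. Different pieces in the same market will be orthogonal. With $e_1$ the first unit vector, set

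$$G(u)=u+\Lambda V(QV^Tu-e_1).$$

Then (3) holds, and (4) holds with $L_i=1+2\Lambda N_2^{-1/2}=\kappa$. Substitution shows that $u^*=\sum_jq^jv_j$.

Divide the evaluations into $s$ consecutive phases of at most $N_1$ evaluations. We choose $v_j$ after phase $j$. Support it on markets not evaluated during that phase. Make its pieces orthogonal to the corresponding pieces of all earlier columns and of all points $u$ queried so far.

These choices are consistent with the answers already given. For a point $u$ queried in phase $j$, only the first $j-1$ entries of $V^Tu$ can be nonzero. Thus $G(u)$ involves only $v_1,\dots,v_j$, with coefficients independent of $v_j$. Since $v_j$ vanishes on the evaluated market, the answer is determined by $v_1,\dots,v_{j-1}$.

Finally, choose $v_{s+1},\dots,v_{2s}$ with the same orthogonality properties and also orthogonal to the output $\hat u$. Then

$$\varepsilon^2\ge\frac{\|\hat u-u^*\|^2}{\|u^*\|^2}\ge\frac{\sum_{s<j\le2s}q^{2j}}{\sum_{j\le2s}q^{2j}}\ge\frac{q^{2s}}2.$$

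Since $\ln(1/q)\le1/(2\Lambda)$, we get $s\ge\Lambda\ln(1/(2\varepsilon^2))\ge2$. Now $T\ge N_1(s-1)$ gives the claim.

*Randomized methods.* Put

$$s=\lfloor2T/N\rfloor+1,\quad\Lambda=\tfrac12(\kappa-1),\quad q=\frac\Lambda{1+\Lambda},\quad\tau=\frac{q^{2s}}{4s}.$$

Independently in each market, draw a uniformly random orthonormal system $v_1,\dots,v_{2s}$. Let $\Pi$ be the projection onto the ball of radius $\sqrt{2s}$, and set

$$G_i(u)=(1+\Lambda)u_i-\Lambda\Big(v_1+\sum_{j<2s}\big[(v_j,\Pi u_i)-\tau\big]_+v_{j+1}\Big).\tag{21}$$

The map in the large parentheses is nonexpansive. Hence (3) holds, and (4) holds with $L_i=\kappa$. The zero is $u^*_i=\sum_j\xi_jv_j$, where $\xi_1=q$ and $\xi_{j+1}=q[\xi_j-\tau]_+$. By induction, $q^j-(j-1)\tau\le\xi_j\le q^j$. In particular, $u_i^*$ lies in the ball and $\xi_j-\tau\ge q^j/2$.

Consider an auxiliary run in which the $l$-th evaluation of market $i$ is answered with the sum in (21) restricted to $j<l$. Let $u$ be the first point submitted to market $i$, or returned as output, after exactly $l\ge0$ evaluations of that market. It is determined by $v_1,\dots,v_l$, the systems of the other markets, and the random choices of the method.

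Given these data, each $v_j$ with $j>l$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_l$. Therefore the probability that $|(v_j,\Pi u_i)|>\tau$ tends to zero as the dimension grows, uniformly over methods. In large dimension, with probability at least $1/2$, this happens for no triple $i,l,j$. On that event the auxiliary run coincides with the true run.

At least half the markets are evaluated at most $s$ times. On the same event, each of them satisfies

$$\|\hat u_i-u^*_i\|^2\ge\|\Pi\hat u_i-u^*_i\|^2\ge\tfrac14\sum_{s<j\le2s}q^{2j}\ge\tfrac18q^{2s}\|u^*_i\|^2.$$

All $\|u_i^*\|$ are equal and nonrandom, so $\varepsilon^2\ge q^{2s}/32$. Since $\ln(1/q)\le1/\Lambda$, we get $s\ge\frac\Lambda2\ln(1/(32\varepsilon^2))\ge2$. Now $T\ge N(s-1)/2$ completes the proof. □

## 6. Own slopes and acceleration

Write $-g(y)=F(y)+Hy$, where

$$F(y)=(-c(x),b(\lambda)),\qquad Hy=(A^T\lambda,-Ax).$$

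The matrix $H$ is skew-symmetric. In this section an evaluation computes one $F_i(y)$ or one $(Hy)_i$. We keep assumption A and replace B by the following.

**C.** The map $F$ is continuously differentiable on $\Omega$. There is $\theta\in[0,\pi/2)$ such that every Jacobian $J=F'(y)$ satisfies

$$(Ju,v)^2\cos^2\theta\le(Ju,u)(Jv,v),\qquad\forall u,v.\tag{22}$$

Moreover, $(Jv,v)\le\ell_i\|v\|^2$ whenever $v$ is supported on market $i$.

Condition (22) is the classical sector condition: the numerical range of $J$ lies in $|\arg z|\le\theta$. It limits the asymmetry of cross effects, and $\theta=0$ means that $c$ and $b$ are gradients. The number $\ell_i$ bounds the own slope of market $i$. For a single good, it bounds $|\partial c_i/\partial x_i|$.

Let $a_i$ be the norm of the block of rows of $H$ belonging to market $i$. Put $\bar\ell=N^{-1}\sum\ell_i$ and $\bar a^2=N^{-1}\sum a_i^2$. For one-dimensional markets, $\bar a=\sqrt{2/N}\,\|A\|_F$, where $\|A\|_F$ is the Frobenius norm.

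Taking $v$ supported on market $i$ in (22) gives $\|(Ju)_i\|^2\le\ell_i(Ju,u)/\cos^2\theta$. Integration along a segment then gives

$$\|\Delta F_i\|^2\le\frac{\ell_i}{\cos^2\theta}(\Delta F,\Delta y).\tag{23}$$

In particular, $F$ is Lipschitz with constant $N\bar\ell/\cos^2\theta$.

Acceleration based on the location of the spectrum is known for linear problems and locally for nonlinear ones [3]. The global method of [13] uses a decomposition of the operator with a gradient part. Here we derive an inequality along trajectories directly from (22).

The use of a multiplier and its factorization follows Zames and Falb [24]; see [15] for applications to optimization and [7] for a related notion of phase. We verify the multiplier by extending a trajectory to a half-plane, in the spirit of [5].

Let $\mathcal N(y)$ be the normal cone of $\Omega$ at $y$. By (2), the vector $v^*=-Hy^*$ belongs to $F(y^*)+\mathcal N(y^*)$.

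**Lemma 6.** *There is an absolute constant $\eta\in(0,1]$ with the following property. Assume A and C, let $0<\nu\le1/10$, and put $r=e^{-\nu}$. There are absolutely summable real sequences $(p_j)_{j\ge0}$ and $(q_j)_{j\ge0}$, depending only on $\theta$ and $\nu$, with*

$$\sum p_j=\sum q_j=1,\qquad p_0\ge1,\qquad0<q_0\le C\nu^{1-2\theta/\pi}p_0,\tag{24}$$

*for which the following holds. Let $y^s\in\Omega$ and $v^s\in F(y^s)+\mathcal N(y^s)$ be given for $s\le T$, where $T\ge0$, and be constant for $s\le0$. Put*

$$z^s=\sum_jp_jy^{s-j},\qquad w^s=\sum_jq_jv^{s-j}.\tag{25}$$

*Then*

$$\sum_{s\le T}r^{-2s}(w^s-v^*,z^s-y^*)\ge\eta\gamma\sum_{s\le T}r^{-2s}\|y^s-y^*\|^2.\tag{26}$$

*Proof.* Put $f(Y)=F(y^*+Y)-F(y^*)$ on the closed convex set $\Omega_0=\Omega-y^*$, which contains $0$. In this proof $t$ is a real time variable, and Fourier transforms use the kernel $e^{-\mathrm i\xi t}$.

*Step 1. An averaging operator.* Let

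$$\chi(\xi)=\mathrm i\xi\cos\theta+\sqrt{\nu^2+\xi^2\sin^2\theta}.$$

For $\zeta\ge0$, let $\beta_\zeta$ be the one-sided stable law defined by $\int e^{-a\sigma}\beta_\zeta(d\sigma)=e^{-\zeta\sqrt a}$ for $a\ge0$. Mix the normal laws with mean $\zeta\cos\theta$ and variance $2\sigma\sin^2\theta$ against $e^{-\nu^2\sigma}\beta_\zeta(d\sigma)$. The resulting positive measure $\varkappa_\zeta$ has Fourier transform $e^{-\zeta\chi}$, and

$$\int e^{\pm\nu t}\varkappa_\zeta(dt)=e^{(\pm1-1)\nu\zeta\cos\theta}\le1.$$

Hence $\varkappa=\int_0^\infty e^{-\zeta}\varkappa_\zeta\,d\zeta$ has transform $1/(1+\chi)$ and satisfies $\int e^{\pm\nu t}\varkappa(dt)\le1$. Define

$$(\mathcal RY)(t)=\int Y(t-t')e^{-\nu t'}\varkappa(dt').$$

*Step 2. An inequality in continuous time.* We claim that every $Y:\mathbf R\to\Omega_0$ with $e^{\nu t}Y\in L^2$ satisfies

$$\int e^{2\nu t}(f(Y),Y-\mathcal RY)\,dt\ge0.\tag{27}$$

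The integral is continuous in this weighted norm. By truncation and mollification, we may assume that $Y$ is smooth and compactly supported. Set

$$u(t,\zeta)=e^{-\nu t}\big(\varkappa_\zeta*\varkappa*(e^{\nu\cdot}Y)\big)(t).$$

This averages $Y$ with total weight at most one, so $u\in\Omega_0$. By its Fourier transform, $e^{\nu t}u$ is a Schwartz function of $t$ depending smoothly on $\zeta$. This justifies the operations below. The same transform gives

$$u(\cdot,0)=\mathcal RY,\qquad-u_\zeta(\cdot,0)=Y-\mathcal RY.$$

The identity $\chi^2-2\mathrm i\xi\chi\cos\theta-\xi^2-\nu^2=0$ becomes

$$e^{2\nu t}u_{\zeta\zeta}=-\partial_t\big[e^{2\nu t}(u_t+2u_\zeta\cos\theta)\big]+2\nu\cos\theta\,e^{2\nu t}u_\zeta.$$

Let $\mathcal E(\zeta)=-\int e^{2\nu t}(f(u),u_\zeta)\,dt$ and $J=f'(u)$. Differentiating and integrating by parts in $t$, we obtain

$$\mathcal E'=2\nu\cos\theta\,\mathcal E-\int e^{2\nu t}\big[(Ju_\zeta,u_\zeta)+(Ju_t,u_t)+2\cos\theta\,(Ju_t,u_\zeta)\big]dt.$$

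The bracket is nonnegative by (22), so $e^{-2\nu\zeta\cos\theta}\mathcal E(\zeta)$ is nonincreasing. It tends to zero as $\zeta\to\infty$, because $\operatorname{Re}\chi\ge\nu$ and $f$ is Lipschitz. Therefore

$$0\le\mathcal E(0)=\int e^{2\nu t}(f(\mathcal RY),Y-\mathcal RY)\,dt.$$

Monotonicity of $f$ now gives (27).

*Step 3. Discrete time and the constraints.* For $j\in\mathbf Z$ put

$$\mu_j=\frac{\int_0^1e^{2\nu t}(\mathcal R\mathbf 1_{[0,1)})(t+j)\,dt}{\int_0^1e^{2\nu t}dt}\ge0.$$

Step 1 gives $\sum\mu_j\le1$ and $\sum\mu_jr^{-2j}\le1$. By Cauchy–Schwarz, also $\sum\mu_jr^{-j}\le1$.

Let $\mathcal X$ be the Banach space of two-sided sequences with norm $\sum r^{-2s}\|Y_s\|$. Convolution with $\mu$ has norm at most one on $\mathcal X$. For bounded $W$ and $Y\in\mathcal X$, write $\langle W,Y\rangle=\sum r^{-2s}(W_s,Y_s)$.

Put $Y_s=y^s-y^*$ for $s\le T$. Extend this sequence so that

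$$(\mathcal MY)_s:=(1+\nu)Y_s-(\mu*Y)_s=0,\qquad s>T.\tag{28}$$

The contraction principle gives such an extension in $\mathcal X$ with values in $\Omega_0$. It is bounded, since it is constant for $s\le0$.

Set $v^s=F(y^*+Y_s)$ for $s>T$, and $W_s=v^s-v^*$ for all $s$. Then $W$ is bounded and

$$W_s=f(Y_s)+e^s-e^*,\qquad e^s\in\mathcal N(y^*+Y_s),\quad e^*\in\mathcal N(y^*).$$

Each of the three terms has nonnegative pairing with $Y-\mu*Y$:

- For $f(Y_s)$, apply (27) to the function equal to $Y_s$ on $[s,s+1)$.
- For $e^s$, use $(\mu*Y)_s\in\Omega_0$.
- For $-e^*$, the pairing equals $(1-\sum\mu_jr^{-2j})\sum r^{-2s}(-e^*,Y_s)$, and both factors are nonnegative.

Using assumption A, we conclude that

$$\langle W,\mathcal MY\rangle\ge\nu\langle W,Y\rangle\ge\nu\gamma\sum_{s\le T}r^{-2s}\|Y_s\|^2.\tag{29}$$

*Step 4. Factorization.* Put $\Phi(\xi)=1+\nu-\sum\mu_jr^{-j}e^{-\mathrm ij\xi}$, so that $\operatorname{Re}\Phi>0$. Expand $\ln\Phi$ in convolution powers of $\mu/(1+\nu)$. This gives

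$$\ln\Phi(\xi)=\sum_j\tau_je^{-\mathrm ij\xi},$$

where the $\tau_j$ are real, $\tau_j\le0$ for $j\ne0$, and $\sum|\tau_j|r^{-|j|}<\infty$. Define

$$U(z)=\exp\sum_{j\ge1}\tau_jz^j,\qquad V(z)=\exp\sum_{j\ge1}\tau_{-j}z^j,$$

$$\sum p_jz^j=\frac{U(rz)}{U(r)},\qquad\sum q_jz^j=\frac{V(rz)}{V(r)}.$$

Both sequences sum to one. Also $p_0=1/U(r)\ge1$ and $q_0=1/V(r)>0$.

Let $\mathcal B$ be the shift $(\mathcal BY)_s=Y_{s-1}$. The same expansion gives, on $\mathcal X$,

$$\mathcal M=e^{\tau_0}V(r^{-1}\mathcal B^{-1})\,U(r\mathcal B).$$

The inverse of $V(r^{-1}\mathcal B^{-1})$ uses only present and future terms. Thus (28) implies $(U(r\mathcal B)Y)_s=0$ for $s>T$. The adjoint of $r^{-1}\mathcal B^{-1}$ for our pairing is $r\mathcal B$. Consequently, the left side of (26) equals

$$\frac{\langle W,\mathcal MY\rangle}{e^{\tau_0}U(r)V(r)}.\tag{30}$$

*Step 5. The constants.* By the definition of $\mu_j$,

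$$\sum_j\mu_jr^{-j}e^{-\mathrm ij\xi}=\int\!\!\int_0^1(1+O(\nu))\,e^{-\mathrm i\xi\lceil t'-t\rceil}\,dt\,\varkappa(dt').$$

For $t$ uniform on $[0,1]$, the variable $\lceil t'-t\rceil-t'$ has mean zero and absolute value at most one. The integral is therefore $(1+\chi)^{-1}+O(\nu+\xi^2)$. With $\varphi=\pi/2-\theta$, it follows that

$$\Phi(\xi)=e^{\mathrm i\varphi}\xi+O(\nu+\xi^2),\qquad0\le\xi\le\pi,\tag{31}$$

with absolute constants. In particular, $|\Phi(\xi)|\le C|1-re^{\mathrm i\xi}|$ for all $\xi$.

The logarithm of the denominator in (30) is $\sum\tau_jr^{|j|}$, which is the Poisson integral of $\ln|\Phi|$ at $r$. It is at most $\ln(C(1-r^2))\le\ln(2C\nu)$. Together with (29), this proves (26).

Finally, (31) gives $\arg\Phi(\xi)=\varphi+O(\xi+\nu/\xi)$ on $(0,\pi]$. Since $\arg\Phi=\sum_{j\ge1}(\tau_{-j}-\tau_j)\sin j\xi$,

$$\ln\frac{p_0}{q_0}=\frac2\pi\int_0^\pi\arg\Phi(\xi)\,\frac{r\sin\xi}{|1-re^{\mathrm i\xi}|^2}\,d\xi=\frac{2\varphi}\pi\ln\frac{1+r}{1-r}+O(1).$$

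The error is bounded because the kernel is at most $C\xi/(\nu^2+\xi^2)$. This proves (24). □

**Theorem 3.** *Assume A and C, with $\gamma$, $\theta$, $\ell_i$ and $a_i$ known. Put*

$$K=\Big(\frac{\bar\ell}{\gamma\cos^2\theta}\Big)^{\frac{\pi}{2\pi-2\theta}}+\frac{\bar a}{\gamma}.$$

*There is a randomized method that finds the GE with accuracy $\varepsilon$ in at most*

$$N\omega(N)\,K\,\ln(2K)\,\ln(2K/\varepsilon)$$

*evaluations.*

*Proof.* Normalize $\gamma=1$, and put $\kappa=\bar\ell/\cos^2\theta\ge1$. Take $\nu=1/(C_0K)$ with a large absolute constant $C_0$, and put $\Gamma=\eta/(5\nu)$. Use the sequences of Lemma 6 and the notation (25).

*The start.* By (23), $g$ is Lipschitz with constant $L=N\kappa+\sqrt N\bar a\le2NK^2$. Let $y'\in\Omega$ be the starting point and $D=\|y'-y^*\|$. Set

$$y^0=[y'+g(y')/L]_+,\qquad v^0=F(y^0)+g(y')+L(y'-y^0).$$

Then $v^0\in F(y^0)+\mathcal N(y^0)$, $\|y^0-y^*\|\le2D$ and $\|v^0+Hy^0\|\le6LD$. By skew-symmetry of $H$,

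$$\Delta_0:=(v^0-v^*,y^0-y^*)=(v^0+Hy^0,y^0-y^*)\le12LD^2.$$

Use $y^0,v^0$ also for all negative $s$.

*One step.* For $s\ge1$ we seek $y^s\in\Omega$ and $v^s=F(y^s)+e^s$, with $e^s\in\mathcal N(y^s)$, such that

$$d^s:=\Gamma(z^s-z^{s-1})+\eta(z^s-y^s)+w^s+Hz^s\tag{32}$$

satisfies

$$\mathbf E\|d^s\|^2\le\tfrac12\eta\Gamma\,\mathbf E\|z^s-z^{s-1}\|^2.\tag{33}$$

Condition on the past, and put $\Theta=\Gamma p_0+\eta(p_0-1)$. Then $\Gamma p_0\le\Theta\le(\Gamma+1)p_0$, and

$$d^s=\Theta(y^s-\phi(y^s))+q_0e^s,\qquad\phi(y)=\phi^0-\frac{q_0F(y)+p_0Hy}{\Theta},$$

where the vector $\phi^0$ is known from the past. By (23), $\phi$ satisfies (5) with

$$h_i=\frac{2\ell_iq_0}{\Gamma p_0\cos^2\theta}+\frac{2a_i^2}{\Gamma^2}.$$

By (24), the mean of the $h_i$ is at most $C(\kappa\nu^{2-2\theta/\pi}+\bar a^2\nu^2)$. This is at most one when $C_0$ is large.

Define $\tilde y$ by $p_0\tilde y+\sum_{j\ge1}p_jy^{s-j}=z^{s-1}$, so that $z^s-z^{s-1}=p_0(y^s-\tilde y)$. Apply Lemma 5 from $[\tilde y]_+$ with $\delta\le1/4$ to obtain $\hat y$. Set

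$$y^s=[\phi(\hat y)]_+,\qquad e^s=\frac\Theta{q_0}\big(\phi(\hat y)-y^s\big)\in\mathcal N(y^s).$$

Then $\|y^s-\hat y\|\le\rho(\hat y)$ and $d^s=\Theta(\phi(\hat y)-\phi(y^s))$. By (13), $\|y^s-\bar y\|_{\mathbf E}\le\frac12\|\tilde y-\bar y\|$. Hence $\|\tilde y-\bar y\|\le2\|y^s-\tilde y\|_{\mathbf E}$, and

$$\|d^s\|_{\mathbf E}\le2N\Theta\,\delta\|\tilde y-\bar y\|\le4N\delta(\Gamma+1)\|z^s-z^{s-1}\|_{\mathbf E}.$$

Thus (33) holds for some $\delta$ with $1/\delta=O(N\sqrt K)$. The step costs $N\omega(N)\ln(2K)$ evaluations.

*Convergence.* Put $Z_s=z^s-y^*$ and $Y_s=y^s-y^*$. Take the inner product of (32) with $Z_s$. We have $w^s+Hz^s=w^s-v^*+HZ_s$ and $(HZ_s,Z_s)=0$. Also,

$$\begin{aligned}(Z_s-Z_{s-1},Z_s)&=\tfrac12\big(\|Z_s\|^2-\|Z_{s-1}\|^2+\|Z_s-Z_{s-1}\|^2\big),\\(Z_s-Y_s,Z_s)&\ge\tfrac12\big(\|Z_s\|^2-\|Y_s\|^2\big),\\(d^s,Z_s)&\le\tfrac\eta4\|Z_s\|^2+\eta^{-1}\|d^s\|^2.\end{aligned}$$

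Since $\Gamma/2+\eta/4\ge r^{-2}\Gamma/2$, these relations and (33) give

$$\mathbf E\Big[\frac\Gamma2\big(r^{-2}\|Z_s\|^2-\|Z_{s-1}\|^2\big)+(w^s-v^*,Z_s)-\frac\eta2\|Y_s\|^2\Big]\le0.$$

Multiply by $r^{-2s}$, sum over $1\le s\le T$, and apply (26) to each realization. The terms with $s\le0$ on the left of (26) sum to $\Delta_0/(1-r^2)$. We obtain

$$\mathbf E\|Z_T\|^2\le r^{2T}\big(\|Y_0\|^2+5\Delta_0/\eta\big)\le CNK^2e^{-2\nu T}D^2.$$

So the projection of $z^T$ onto $\Omega$ has accuracy $\varepsilon$ after $T=O(K\ln(2NK/\varepsilon))$ steps. The factors $\ln N$ are absorbed in $\omega(N)$. □

For $\theta=0$ and $A=0$, the leading term is $N\sqrt{\bar\ell/\gamma}$. This is the rate of accelerated coordinate descent [14], and sharper bounds are known in that case [2]. For $0<\theta<\pi/2$ there need be no function to minimize, but the exponent remains below one.

## 7. Concluding remarks

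For strongly monotone economies with Lipschitz markets of unrestricted dimension, Theorems 1 and 2 determine the complexity in terms of $N$, $\bar L/\gamma$ and $\varepsilon$, up to a factor $N^{o(1)}$. Randomization saves a factor $N^{1/2-o(1)}$. Theorem 1 uses only (3) and (4). It therefore also applies to strongly monotone $N$-person games and to saddle-point problems with nonlinear coupling, when the strategy sets are orthants.

The factor $\omega(N)$ produced by our proof is large, and we make no claim of practical speed. The lower bounds need markets of large dimension, so they do not settle the case of one good per market. We have not proved a matching lower bound for Theorem 3.

The main remaining question is whether the nested order is needed. If the markets could be called independently at random, one might hope to replace $\omega(N)$ by a power of $\ln N$.
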